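# The Limits of Rerooting Generic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerooting turns a binary pairwise model into another whose configurations have the same scores, and on which inference may be much easier. We ask what else can be achieved by an arbitrary score-preserving bijection between pairwise models. If a model has generic potentials and its uprooted graph has at least five vertices, we show that rerooting is the only option, up to flipping and renaming variables, exactly when that graph is 3-connected. Without any connectivity assumption, no such bijection can lower the treewidth of a generic model by more than one. We classify all equivalent pairs of generic models. This requires a single nonlinear move, which can turn a model with linearly many disjoint frustrated cycles into an attractive one. For generic models with three or more labels and minimum degree at least two, we show that no analogue of rerooting exists.

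## 1. Introduction

Inference in undirected graphical models is intractable in general, and the methods that succeed often depend on how a model is presented. Graph cuts need suitable edge signs, the junction tree algorithm needs low treewidth, and belief propagation is sensitive to strong cycles. It is therefore useful to know all the ways in which a given model can be presented.

Weller (2016) showed that a binary pairwise model $M$ on $n$ variables belongs to a family of $n+1$ such presentations. Replacing singleton potentials by edges to a new variable $X_0$ gives the *uprooted* model $M^+$, and clamping any variable $X_i$ of $M^+$ gives a *rerooted* model $M_i$. A score-preserving bijection links the configurations of $M_i$ to those of $M$. Hence the two models share a partition function, and a MAP configuration of one yields a MAP configuration of the other.

These two conclusions hold for *any* score-preserving bijection. There are $(2^n)!$ bijections to consider, and they need not be linear, local or efficiently computable. Could one of them give an easy pairwise model when all $n+1$ rerootings are hard?

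We answer this question for generic potentials, a condition that holds almost surely when they are drawn from a density. Let $M$ be generic, with uprooted graph $G$.

- If $G$ is 3-connected with at least five vertices, then every pairwise model equivalent to $M$ is a rerooting, up to flipping and renaming variables.
- For every $G$, the uprooted graph of any equivalent model contains a subgraph with exactly the cycle structure of $G$.
- If a 4-cycle of $G$ is also a cut, there is a further, nonlinear equivalence, which can remove frustration.
- This move, flips and Whitney's 2-isomorphisms together reach every generic model equivalent to $M$.

**Contributions.** After definitions in §2, we describe in §3 the moves that go beyond rerooting. In §4 we state the main results, and in §5 we draw consequences for inference. In §6 we address a direction raised by Weller (2016), rerooting with more labels, and rule it out for generic pairwise models of minimum degree at least two. The longer proofs are in the Appendix.

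**Related Work.** Rowland and Weller (2017) extended rerooting to higher-order potentials, and Beretta et al. (2018) studied changes of variables that are linear over $\mathbb F_2$. These works construct equivalences, whereas we determine whether any others exist.

The closest rigidity results we know of concern symmetries of the cut polytope. Deza et al. (1991) showed that for complete graphs other than $K_4$, these are just flips and permutations. Deza and Dutour Sikirić (2015) reported symmetry groups for further families, including extra symmetries for $K_{2,m}$ and $K_{1,1,m}$. Friese and Ladisch (2014) gave sufficient conditions for a symmetry to come from a graph automorphism, one of which is that no cut is a 4-cycle. Thus instances of the move in §3.2, and the special role of such cuts, were already known. We treat all graphs, and we allow the second model to have a different graph with more edges.

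Cotler et al. (2019) asked whether a generic local quantum Hamiltonian is determined by its spectrum. They proved this within a given class, conditional on the existence of one example. Theorems 3 and 6 are unconditional classical counterparts, though they do not settle the quantum question. Vinci et al. (2014) studied the spectra of unweighted Ising models as graph invariants. The strategy of combining genericity with Whitney's theorem appears, for a different reconstruction problem, in Gortler et al. (2019).

## 2. Preliminaries

A configuration of $M$ corresponds to two complementary configurations of $M^+$, so we take the configuration space to be $\Omega=\mathbb F_2^{\{0,\dots,n\}}/\langle\mathbf 1\rangle$. We identify a pair $a=ij$ with the linear form $a(x)=x_i+x_j$ on $\Omega$, and write $\chi_a=(-1)^{a}$. After subtracting its mean, the score of $M$ is
$$\theta=\sum_{e\in E}J_e\chi_e,\qquad J_e\neq0. \tag{1}$$
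In the notation of Weller (2016), $J_e=W_e/4$. The *uprooted graph* $G$ consists of the edges $E$ and their endpoints, so it has no isolated vertices. For a second model $M'$ we write $\theta',J',E',G'$.

An edge is *attractive* if $J_e>0$ and *repulsive* otherwise. *Flipping* a variable negates the weights of its edges. A cycle is *frustrated* if it has an odd number of repulsive edges. A model is *balanced* if it has no frustrated cycle, and *almost balanced* (*2-almost balanced*) if deleting one variable (two variables) makes it balanced.

**Notation.** Probabilities and inner products refer to the uniform distribution on $\Omega$, for which the $\chi_a$ are orthonormal. We write $\hat h(a)=\langle h,\chi_a\rangle$. Sets of edges are viewed as vectors in $\mathbb F_2^E$. The *cycle space* $\mathcal Z$ consists of the sets whose linear forms sum to zero. Its orthogonal complement consists of the *cuts* $\delta(S)$, where $\delta(S)$ is the set of edges with exactly one end in $S$.

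### 2.1. Equivalent Models

Two binary pairwise models are *equivalent* if $\theta'=\theta\circ\pi$ for some bijection $\pi$ of $\Omega$. This holds iff their partition functions agree at every temperature. Models of different sizes may be compared by adding variables with no potentials to the smaller one.

We call $M'$ a *standard copy* of $M$ if it arises from a rerooting of $M$ by flipping and renaming variables. In other words, $M'^+$ arises from $M^+$ by flips and a permutation of $\{0,\dots,n\}$.

### 2.2. Generic Models

A *relation* is a functional of the form
$$Lh=h(x^1)+\dots+h(x^4)-h(x^5)-\dots-h(x^8),$$
where the eight configurations need not be distinct. We call $M$ *generic* if every relation with $L\theta=0$ also has $L\chi_e=0$ for all $e\in E$. This borrows the notion of a Freiman isomorphism from additive combinatorics. The condition does not restrict the graph or its signs, and $O(n)$ random bits per edge suffice to meet it.

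**Lemma 1.** *$M$ is generic if the $|J_e|$ are distinct powers of 5. If the $J_e$ are independent and each takes any given value with probability at most $p$, then $M$ is generic with probability at least $1-2^{8n}p$.*

*Proof.* We have $L\theta=2\sum_ec_eJ_e$, where $c_e=L\chi_e/2$ is an integer with $|c_e|\le4$. For powers of 5, the largest nonzero term outweighs the rest. In the random case, each relation with $c\ne0$ vanishes with probability at most $p$, and there are at most $2^{8n}$ relations. □

## 3. Moves Beyond Rerooting

### 3.1. Whitney Moves

A *2-isomorphism* is a bijection between the edge sets of two graphs that identifies their cycle spaces. For example, one may detach part of a graph at two separating vertices and reattach it the other way round, which is called a *twist*. We use the following theorem of Whitney (1932): if $G$ is 3-connected, then every 2-isomorphism from $G$ to a graph without isolated vertices is induced by a graph isomorphism.

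A *Whitney move* carries the weights of $M$ along a 2-isomorphism, to a graph with vertices in $\{0,\dots,n\}$. The two graphs have the same cuts, and each cut is realized by equally many configurations, so the models are equivalent. Rerooting is a special case.

### 3.2. Regge Moves

Suppose that a 4-cycle $Q$ of $G$ is also a cut. The *Regge move* on $Q$ replaces its four weights by
$$J'_a=\tfrac12\sum_{b\in Q}J_b-J_a,\qquad a\in Q, \tag{2}$$
and keeps all other weights. We use this name because (2) is the substitution in Regge's (1959) symmetry of the $6j$ symbols.

**Lemma 2.** *A Regge move yields an equivalent model.*

*Proof.* Let $Q=\delta(S)$ and $s_Q=\frac12\sum_{b\in Q}\chi_b$. Let $R$ fix a configuration if the four values $\chi_b$, $b\in Q$, are equal, and otherwise flip every variable in $S$. Then $R$ is an involution, and it preserves $\chi_e$ for $e\in E\setminus Q$. The four values have product 1, so if they are not all equal then $s_Q=0$. In both cases,
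$$\chi_a\circ R=s_Q-\chi_a,\qquad a\in Q. \tag{3}$$
Substituting in (1) shows that $\theta\circ R$ has the weights (2). □

**Example.** Take any graph $B$. Replace each edge $yz$ by a 4-cycle $y,u,z,w$, where $u,w$ are new vertices, and give this cycle the weights $(3,3,3,-1)$. Let the result be $M^+$. Each such cycle is the cut $\delta(\{u,w\})$, and a Regge move changes its weights to $(1,1,1,5)$.

If $B$ is cubic with a perfect matching, then $M^+$ has $(n+1)/8$ vertex-disjoint frustrated cycles, and a rerooting removes at most one of them. Yet $M$ is equivalent to a model whose entire uprooted graph is attractive. Both properties survive a small generic perturbation.

## 4. Which Models Are Equivalent?

In the first two theorems, the second model is arbitrary.

**Theorem 3** (Rerooting is complete)**.** *Let $M$ be generic, and let its uprooted graph $G$ have at least five vertices. Then every model equivalent to $M$ is a standard copy of $M$ iff $G$ is 3-connected.*

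**Theorem 4** (The graph cannot be simplified)**.** *Let $M$ be generic and let $M'$ be equivalent to $M$. Then there is a 2-isomorphism $\varphi$ from $G$ onto a subgraph of $G'$. After flipping suitable variables of $M$, we have $J'_{\varphi(e)}=J_e$ for every edge $e$ that lies in no cut of size at most four.*

**Theorem 5** (Classification)**.** *Let $M$ be generic, and suppose that $M'$ is generic or that $|E'|\le|E|$. Then $M'$ is equivalent to $M$ iff it is obtained from $M$ by flips, a Whitney move and a sequence of Regge moves.*

See the Appendix §8 for proofs. In outline, genericity forces each function $\chi_e\circ\pi$ to be pairwise. As it takes only the values $\pm1$, it is supported on a single edge or on a 4-cycle. These functions are orthogonal, which severely limits how the 4-cycles overlap. We use this structure and Rado's theorem to select one edge from each 4-cycle, so that the selection is a 2-isomorphism. Every 4-cycle that occurs then contains a nonempty cut of the selected graph. This is impossible if $G$ is 3-connected with at least five vertices, and it exposes a Regge move in the setting of Theorem 5.

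## 5. Implications for Inference

### 5.1. Guarantees Obtained by Rerooting

Suppose that $M$ is generic and $G$ is 3-connected with at least five vertices. This holds almost surely if the graph of $M$ is 2-connected, $n\ge4$, and the singleton and edge potentials have a joint density. It therefore covers the grid and complete graph ensembles of Weller (2016). By Theorem 3:

- Some equivalent model is balanced, and so can be solved by a minimum cut, iff $M^+$ is almost balanced.
- Some equivalent model is almost balanced iff $M^+$ is 2-almost balanced.
- For any estimate of the partition function that is invariant under flips and renaming, such as the optimal Bethe or mean field value, one of the $n+1$ rerootings is the most accurate of all equivalent models.

For these models, the extensions that Weller (2016) obtains by rerooting are the most that any score-preserving bijection can provide.

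### 5.2. Treewidth

Treewidth is invariant under 2-isomorphism (Hliněný and Whittle, 2006). Hence for every generic $M$ and every equivalent $M'$, Theorem 4 gives $\operatorname{tw}(G')\ge\operatorname{tw}(G)$. Rooting deletes at most one vertex, so the rooted models satisfy
$$\operatorname{tw}(M')\ge\operatorname{tw}(M)-1.$$
Rerooting attains equality for a complete graph with no singleton potentials.

### 5.3. Remarks

**Five vertices are needed.** Every 4-cycle of $K_4$ is a cut. Give one of them weights near $(3,3,3,-1)$ and give the other two edges weights near 1. A Regge move creates a weight near 5, so its result is not a standard copy.

**Some genericity is needed.** There are non-isomorphic 3-connected graphs with the same Tutte polynomial (Tutte, 1974). With all weights equal, they give equivalent models, so Theorem 3 fails for arbitrary weights.

For Theorem 4, use the weights $c\cdot(1,1,1,-1)$ in the Example, with a different power of 5 as $c$ on each cycle. Regge moves give $c\cdot(0,0,0,2)$, which is a generic model on a forest. Thus a non-generic model of arbitrarily large treewidth can be equivalent to a forest. Read in reverse, this shows that the subgraph in Theorem 4 can be proper.

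**Scope.** Our results do not restrict reductions that sum out variables, or that preserve the partition function at just one temperature. For instance, the frustration in the Example could also be removed by summing out the new variables.

## 6. Variables with More Labels

Now let each variable take values in $[q]$, with score $\theta(x)=\sum_{uv\in E}\theta_{uv}(x_u,x_v)$. Singleton potentials are absorbed into the tables, and there is no added variable. We call the model *generic* if every relation that vanishes on $\theta$ also vanishes on each indicator $\mathbb 1[x_u=a,x_v=b]$ with $uv\in E$. This excludes only finitely many hyperplanes in the space of tables.

**Theorem 6.** *Let $q\ge3$, and let $\theta$ be the score of a generic pairwise model in which every variable has at least two neighbors. If $\pi$ is a bijection of $[q]^n$ such that $\theta\circ\pi$ is pairwise, then $\pi$ only permutes the variables and the labels of each variable.*

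See the Appendix §9 for the proof. Rerooting shows that the statement is false for $q=2$. Any multi-label version of rerooting on such graphs must therefore use special potentials, or leave the class of pairwise models on $[q]^n$.

## 7. Conclusion

For a generic binary model whose uprooted graph is 3-connected with at least five vertices, the rerootings exhaust all equivalent pairwise models, up to flips and renaming. At lower connectivity, equivalence between generic models requires exactly two further kinds of move. These can remove frustration but cannot lower the treewidth of the uprooted graph.

We leave two questions open. Does the conclusion of Theorem 3 hold with high probability when each weight has only $O(\log n)$ random bits? Does it hold if the two models share only their set of scores, without multiplicities, which would suffice for MAP inference?

# APPENDIX: SUPPLEMENTARY MATERIAL

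This Appendix contains:

- In §8, the structure of score-preserving bijections, and proofs of Theorems 3, 4 and 5.
- In §9, the proof of Theorem 6.

## 8. Details and proofs from section 4

Let $M$ be generic and $\theta'=\theta\circ\pi$. Replacing $\theta(x)$ by $\theta(x+\pi(0))$ flips variables of $M$ and preserves genericity, so we may assume that $\pi(0)=0$.

**Notation.** For $e\in E$ and $F\subseteq E$, put
$$f_e=\chi_e\circ\pi,\qquad g_e=e\circ\pi,\qquad g_F=\sum_{e\in F}g_e.$$
Thus $g_F$ takes values in $\mathbb F_2$, $f_e=(-1)^{g_e}$, and $\theta'=\sum_eJ_ef_e$. Since $\pi$ is a bijection, the $f_e$ are orthonormal with mean zero, and
$$g_F=0\ \text{ if }F\in\mathcal Z,\qquad \Pr[g_F=0]=\tfrac12\ \text{ otherwise}. \tag{4}$$

For a pair $a=ij$, let $D_ah=h(0)-h(1_i)-h(1_j)+h(1_i+1_j)$, where $1_i$ is a unit vector. After adding terms that cancel, $D_a$ is a relation. For pairwise $h$ we have $D_ah=4\hat h(a)$.

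### 8.1. The image of one edge

The second half of the next proof is the known classification of Boolean functions of degree two (see Camion et al., 1991).

**Lemma 7.** *For each $e\in E$, either $f_e=\chi_a$ for some $a\in E'$, or $f_e=s_Q-\chi_d$ for some 4-cycle $Q\subseteq E'$ and some $d\in Q$.*

*Proof.* If $L$ is a relation, then so is $h\mapsto L(h\circ\pi)$. By genericity, every relation that vanishes on $\theta'$ therefore vanishes on $f_e$.

Any third difference in distinct variables $i,j,k$ is a relation that vanishes on $\theta'$. Hence $f_e$ has no Fourier coefficient on a set of size three or more. The characters of $\Omega$ are indexed by even sets and $f_e$ has mean zero, so
$$f_e=\sum_{i<j}c_{ij}\sigma_i\sigma_j,\qquad \sigma_i=(-1)^{x_i},\qquad\sum_{i<j} c_{ij}^2=1.$$
For $a\notin E'$, the relation $D_a$ vanishes on $\theta'$, so $c_a=0$.

Fix $i$. The sum $\sum_{j\ne i}c_{ij}\sigma_j$ is half a difference of two values of $f_e$, so it lies in $\{0,\pm1\}$. A sum with $k$ nonzero coefficients takes at least $k+1$ values, so $k\le2$. If $k=1$, the coefficient is $\pm1$. If $k=2$, both coefficients are $\pm\frac12$.

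Hence $f_e$ has either a single coefficient $\pm1$, or four coefficients $\pm\frac12$ on a graph with all degrees 0 or 2, which must be a 4-cycle. The condition $f_e(0)=1$ determines the signs as stated. □

In the first case we call $e$ *linear*. In the second we call $e$ *nonlinear*, write $Q_e,d_e$ for $Q,d$, and call $Q_e$ its *square*.

Let $Q_e$ have vertices $i,j,k,l$ in cyclic order, and put $u=x_i+x_k$ and $v=x_j+x_l$. The four forms in $Q_e$ agree iff $u=v=0$. In that case $f_e=\chi_{d_e}$, and otherwise $f_e=-\chi_{d_e}$. Therefore
$$g_e=d_e+u+v+uv,\qquad uv=x_ix_j+x_jx_k+x_kx_l+x_lx_i.$$
For a pair $a$, let $C_a$ be the set of nonlinear edges whose square contains $a$. Multilinear representations over $\mathbb F_2$ are unique, so
$$g_F\text{ is a linear form}\iff|F\cap C_a|\text{ is even for every }a. \tag{5}$$
By (4) and (5), each $C_a$ is orthogonal to $\mathcal Z$. Hence **each $C_a$ is a cut of $G$.**

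### 8.2. How squares overlap

Join two nonlinear edges if their squares share a pair, and call the resulting connected components *clusters*.

The four pairs in a square sum to zero. If $t$ is the sum of two distinct pairs in the square, then the square splits into two *couples* of the form $\{a,a+t\}$. We call $t$ a *control* of the square.

**Lemma 8.** *The squares of a cluster $K$ have a common control $t_K$.*

*Proof.* For distinct nonlinear edges $e,e'$, the inner product $\langle f_e,f_{e'}\rangle=0$ is a sum of $|Q_e\cap Q_{e'}|$ terms $\pm\frac14$. So two distinct squares that share a pair share exactly two, and the sum of these two is a control of both. Since $K$ is connected, it suffices to show that, for a fixed square $Q$, all other squares sharing a pair with $Q$ give the same sum.

Suppose that $Q'$ and $Q''$ give different sums. Then $Q\cap Q'$ and $Q\cap Q''$ are neither equal nor complementary in $Q$, so they have the form $\{a,b\}$ and $\{a,c\}$ with $b\ne c$. It follows that $Q'\cap Q''=\{a,h\}$ for some $h\notin Q$.

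Write $a=ij$. Besides $a$, a square through $a$ has one pair at $i$, one at $j$, and one disjoint from $a$. Any two of $b,c,h$ lie in a common square with $a$, so these three pairs are of different kinds. Two of them are $il$ and $jk$, with $k\ne l$. The third lies in a square with $ij$ and $jk$, so it contains $k$. Likewise it contains $l$.

Thus $\{a,b,c,h\}$ is a 4-cycle. It shares three pairs with $Q$, so it equals $Q$. This contradicts $h\notin Q$. □

Fix such a control $t=t_K$ for each cluster. For $e\in K$, call the couple containing $d_e$ the *head* of $e$, and call the other couple $\{\alpha,\alpha+t\}$ its *tail*. Then
$$f_e=\tfrac12(\chi_\alpha+\chi_{\alpha+t})+\tfrac12(\chi_{d_e+t}-\chi_{d_e}). \tag{6}$$

**Lemma 9.** *(i) If $e\in K$ and $\alpha$ is in the tail of $e$, then $g_e(x)=\alpha(x)$ whenever $t_K(x)=0$. (ii) Edges of $K$ with the same head have the same tail.*

*Proof.* Part (i) is immediate from (6). For (ii), any two couples with control $t$ are equal or disjoint. The first term of (6) for one edge is orthogonal to the second term for any edge of $K$. Equal heads therefore contribute $\pm\frac12$ to $\langle f_e,f_{e'}\rangle$, and only equal tails can cancel this. □

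### 8.3. Extracting a 2-isomorphism

We use the following theorem of Rado (1942). A finite family of finite subsets of a vector space has linearly independent representatives, one from each subset, provided that the union of any $k$ of the subsets spans dimension at least $k$.

**Lemma 10.** *There is a 2-isomorphism $\varphi$ from $G$ onto a subgraph of $G'$ such that $f_e=\chi_{\varphi(e)}$ for linear $e$, and $\varphi(e)$ lies in the tail of $e$ for nonlinear $e$. Moreover, if $e$ is nonlinear and $a$ lies in its head, then $e\in C_a$ and $\varphi(C_a)\subseteq Q_e$.*

*Proof.* **Step 1: a decomposition.** Let $U\subseteq\mathbb F_2^E$ be the space of sets $F$ for which $g_F$ is a linear form, and let $A=\{g_F:F\in U\}$. By (4), the linear map $F\mapsto g_F$ has kernel $\mathcal Z$, and $\mathcal Z\subseteq U$.

Each nonempty $C_a$ lies within one cluster. So by (5), $U$ is spanned by the linear edges together with the spaces $U_K=U\cap\mathbb F_2^K$. For each cluster, choose $I_K\subseteq K$ with $\mathbb F_2^K=U_K\oplus\mathbb F_2^{I_K}$. With $I=\bigcup_KI_K$, we have
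$$\mathbb F_2^E=U\oplus\mathbb F_2^I.$$

**Step 2: independent representatives.** For $I'\subseteq I$, let $B$ be the span of $A$ and the tails of all edges in $I'$. The functions $g_F$ with $F\in U\oplus\mathbb F_2^{I'}$ form a space of dimension $\dim A+|I'|$. By (4), every nonzero member of this space is a uniform bit. Hence all its members vanish together with probability $2^{-\dim A-|I'|}$.

Suppose that every form in $B$ vanishes at $x$. Then $g_F(x)=0$ for $F\in U$. For $e\in I'$, both forms in its tail vanish at $x$, and hence so does their sum, which is the control of its cluster. Lemma 9(i) gives $g_e(x)=0$. Comparing probabilities,
$$2^{-\dim B}\le2^{-\dim A-|I'|}.$$
So Rado's theorem applies modulo $A$. It gives forms $\alpha_e$ in the tail of $e$, for $e\in I$, that are linearly independent modulo $A$.

**Step 3: correcting the other choices.** For each nonlinear $e\notin I$, choose any $\alpha_e$ in its tail. Let $F\in U_K$. By Lemma 9(i), the linear form $g_F+\sum_{e\in F}\alpha_e$ vanishes on the kernel of $t_K$, so it equals $\lambda_K(F)\,t_K$ for some $\lambda_K(F)\in\mathbb F_2$. The map $\lambda_K$ is linear on $U_K$. Extend it linearly to $\mathbb F_2^K$ by making it zero on $I_K$, and define
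$$\varphi(e)=\begin{cases}g_e&e\text{ linear},\\ \alpha_e+\lambda_K(\{e\})\,t_K&e\in K.\end{cases}$$
For nonlinear $e$, this still lies in the tail of $e$. By construction, $\sum_{e\in F}\varphi(e)=g_F$ for all $F\in U$, and $\varphi(e)=\alpha_e$ for all $e\in I$.

**Step 4: verification.** Write any $F\subseteq E$ as $F_0+I'$, with $F_0\in U$ and $I'\subseteq I$. Then
$$\sum_{e\in F}\varphi(e)=g_{F_0}+\sum_{e\in I'}\alpha_e.$$
By independence modulo $A$, this is zero iff $I'=\emptyset$ and $g_{F_0}=0$, that is, iff $F\in\mathcal Z$. No set of two edges lies in $\mathcal Z$, so $\varphi$ is injective. It is therefore a 2-isomorphism onto its image, which lies in $E'$ by Lemma 7.

Finally, let $a$ be in the head of $e$, so that $e\in C_a$. Any $e'\in C_a$ is in the same cluster as $e$, and the head of $e$ is either the tail or the head of $e'$. In the first case, $\varphi(e')$ lies in the head of $e$. In the second, it lies in the tail of $e$ by Lemma 9(ii). Either way, $\varphi(e')\in Q_e$. □

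### 8.4. Proofs of the main results

*Proof of Theorem 4.* Take $\varphi$ from Lemma 10. Every nonlinear edge lies in a cut $C_a$ that $\varphi$ maps injectively into a square, so $|C_a|\le4$. An edge $e$ that lies in no cut of size at most four is therefore linear. For such an edge, $J'_{\varphi(e)}=\langle\theta',f_e\rangle=J_e$. □

*Proof of Theorem 3.* Suppose that $G$ is 3-connected. By Whitney's theorem, $\varphi$ is induced by an isomorphism from $G$ onto a subgraph $H$ of $G'$.

Assume that some edge $e$ is nonlinear. By Lemma 10, $H$ has a nonempty cut $\delta(S)\subseteq Q_e$. As $H$ is 3-connected, this cut has at least three edges. It is thus a path or cycle through all four vertices of $Q_e$, and these alternate between $S$ and its complement. Now $H$ has a fifth vertex, say in $S$. Deleting the two vertices of $Q_e$ that lie in $S$ separates this fifth vertex from the other two, a contradiction.

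So every edge is linear, and $\theta'=\sum_eJ_e\chi_{\varphi(e)}$. Extending the isomorphism to a permutation of $\{0,\dots,n\}$ shows that $M'$ is a standard copy of $M$.

For the converse, note first that the $|J_e|$ are distinct. Indeed, if $J_e=\pm J_{e'}$ with $e\neq e'$, then the relation $D_e\mp D_{e'}$ vanishes on $\theta$ but not on $\chi_e$. Hence a Whitney move gives a standard copy only if its 2-isomorphism is induced by a graph isomorphism. When $G$ is not 3-connected, it therefore suffices to find a 2-isomorphism that adds no vertices and changes whether some two edges share an endpoint.

- If $G$ is disconnected, identify two vertices from different components.
- If $G$ is connected with a cut vertex $v$, write $G=G_1\cup G_2$, where the parts share only $v$, both have edges, and $G_1$ has at least three vertices. Take an edge of $G_1$ at $v$, and reattach $G_2$ at a vertex of $G_1$ that is not on this edge.
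- If $G$ is 2-connected with a separating set $\{u,v\}$, twist one side. Each side has an edge from $u$ to a vertex outside $\{u,v\}$, and these two edges become disjoint. □

*Proof of Theorem 5.* All the stated moves give equivalent models, by §3. Conversely, let $M'$ be equivalent to $M$. If $M'$ is generic, then Theorem 4 with the roles exchanged gives $|E'|\le|E|$. So under either hypothesis, $\varphi$ is a 2-isomorphism onto all of $G'$.

We use induction on the number of nonlinear edges, over all equivalent $M'$ with $|E'|\le|E|$. If there are none, then $M'$ arises from the flipped $M$ by a Whitney move.

Otherwise, take a nonlinear edge $e$ and a pair $a$ in its head. As $|E|=|E'|$, the functions $f_{e'}$ form an orthonormal basis for the span of $\{\chi_b:b\in E'\}$. Hence $\sum_{e'}\hat f_{e'}(a)^2=1$. By orthogonality to $f_e$, no linear edge has its image in $Q_e$. Each nonzero term of the sum is therefore $\frac14$, and $|C_a|=4$. By Lemma 10, $Q_e=\varphi(C_a)$, so $Q_e$ is a cut of $G'$.

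Let $R$ be the involution of Lemma 2 for this cut. Let $M''$ have score $\theta'\circ R=\theta\circ(\pi\circ R)$, and note that $\pi(R(0))=0$. The edge set of $M''$ is contained in $E'$, and so equals $E'$ by Theorem 4. Thus $M'$ arises from $M''$ by a Regge move.

Every edge that was linear for $\pi$ is linear for $\pi\circ R$, since its image lies in $E'\setminus Q_e$. In addition, (3) gives $f_e\circ R=\chi_{d_e}$, so $e$ has become linear. The induction hypothesis applies to $M''$. □

## 9. Details and proofs from section 6

A function on $[q]^n$ has *degree at most $k$* if it is a sum of functions of at most $k$ variables each. A *literal* is a condition $x_i=a$. Let $\mu(h)$ be the fraction of configurations at which $h\ne0$. The next lemma is a simple case of known results on minimum supports (see Valyuzhenich and Vorob'ev, 2019), and we include a proof.

**Lemma 11.** *Let $q\ge3$ and let $h\ne0$ have degree at most $k$. Then $\mu(h)\ge q^{-k}$. If equality holds and $h$ is $\{0,1\}$-valued, then $h$ is the indicator of a conjunction of $k$ literals on distinct variables.*

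*Proof.* We use induction on $k$. The claim is clear for constant $h$. Otherwise, choose a variable on which $h$ depends, and let $h_c$ be the restriction of $h$ with that variable set to $c$. Any difference of two such restrictions has degree at most $k-1$. Choosing $a,b$ with $h_a\ne h_b$, we obtain
$$q\,\mu(h)=\sum_c\mu(h_c)\ge\mu(h_a)+\mu(h_b)\ge\mu(h_a-h_b)\ge q^{1-k}.$$

If equality holds, then $h_c=0$ for all $c\notin\{a,b\}$, and such a $c$ exists since $q\ge3$. Assume without loss of generality that $h_a\ne0$. Then $h_a=h_a-h_c$ has degree at most $k-1$, so $\mu(h_a)\ge q^{1-k}$. This forces $h_b=0$ and $\mu(h_a)=q^{1-k}$. The induction hypothesis for $h_a$ completes the proof. □

*Proof of Theorem 6.* A function has degree at most two iff all its threefold differences in distinct variables vanish. To see the nontrivial direction, expand it in products of the indicators $\mathbb 1[x_i=a]$ with $a\ne1$. The coefficient of a product of $k$ indicators is a $k$-fold difference.

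Threefold differences are relations. So, as in Lemma 7, genericity implies that each set $\pi^{-1}\{x_u=a,x_v=b\}$ with $uv\in E$ has an indicator of degree at most two. This set has density $q^{-2}$, so by Lemma 11 it is defined by two literals.

Fix a variable $u$, a label $a$, and distinct neighbors $v,w$ of $u$. For labels $b,c$, put
$$A_b=\pi^{-1}\{x_u=a,x_v=b\},\qquad B_c=\pi^{-1}\{x_u=a,x_w=c\}.$$
Each $A_b\cap B_c$ has density $q^{-3}$, so $A_b$ and $B_c$ have exactly one literal in common.

Since $A_1$ has two literals and $q\ge3$, two different sets $B_c,B_{c'}$ share a literal $\ell$. These sets are disjoint, so their other two literals contradict each other. If some $A_b$ did not use $\ell$, it would use both contradictory literals and would be empty. Hence every $A_b$ uses $\ell$.

The union of the $A_b$ is $\pi^{-1}\{x_u=a\}$, which has density $1/q$. It is therefore exactly the set defined by $\ell$. For different labels $a$ these sets are disjoint, so their literals concern a single variable $i(u)$. Thus $\pi(x)_u$ is obtained from $x_{i(u)}$ by permuting labels. Since $\pi$ is a bijection, $u\mapsto i(u)$ is a permutation. □
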